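# Benefits of depth in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every dimension $d$ and all depths $k<L$, there exist ReLU networks of depth $L$ and width $w$, together with input distributions, for which no network of depth $k$ does appreciably better than a constant unless it has size $\Omega(w^E)$. The exponent $E$ is explicit and exceeds $d(\lceil L/k\rceil-1)$. For adjacent depths it equals $d+1/(1+d+\dots+d^{k-1})$, whereas counting oscillations gives $1+1/k$. The bound holds against semi-algebraic gates of any fixed degree with unrestricted weights, size being the number of distinct sign tests. The exponent is exact for the networks constructed here. No other ReLU target raises it by as much as $2/(d+2)$, and none raises it at all when $k$ divides $L$.

## 1. Setting and main results

A neural network passes an input $x\in\mathbb R^d$ through a sequence of hidden layers and returns an affine combination of the values of its nodes. Its *depth* is the number of hidden layers, and its *width* is the size of the largest one. In a *ReLU network*, each node maps the output $v$ of the preceding layer to $\sigma(\langle a,v\rangle+b)$, where $\sigma(z):=\max\{0,z\}$ and $a$ is the node's *weight vector*.

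Telgarsky (2016) exhibited ReLU networks with $\Theta(k^3)$ layers whose approximation in $k$ layers requires $\Omega(2^k)$ nodes, even with the much more general *semi-algebraic gates*. He suggested that adjacent depths should be separable when $d$ is large, and noted that no tight picture was available as $d$ decreases to $1$. Safran (2026) has since separated adjacent depths of ReLU networks for large $d$. For fixed $d$, oscillation counting shows that passing from depth $L$ and width $w$ to depth $k$ can cost $w^{L/k}$ nodes (Arora et al., 2018), an exponent in which the dimension plays no part.

The aim here is to determine how this cost depends on the dimension, for all pairs of depths and against semi-algebraic gates.

### 1.1 Main result

Two pieces of notation come first. A $(t,\alpha,\beta)$-semi-algebraic gate checks the signs of $t$ polynomials of degree at most $\alpha$, its *tests*, and uses the outcomes to select a polynomial of degree at most $\beta$ to output (see Section 2). A network with $m$ such gates has $T\le mt$ distinct tests. For a ReLU network, $T$ is at most the number of nodes.

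Next, given $1\le k<L$, write $L=jk+s$ with $1\le s\le k$, so that $j=\lceil L/k\rceil-1\ge1$. Set

$$
E:=dj+\frac{\sum_{h=1}^k b_h\,d^{k-h}}{\sum_{h=1}^k d^{k-h}},
\qquad
b_h:=\Big\lceil \frac{(h+1)s}{k}\Big\rceil-\Big\lceil \frac{hs}{k}\Big\rceil\in\{0,1\}.
$$

Since $b_k=1$, always $dj<E\le dj+1$. If $d=1$ then $E=L/k$, and if $k$ divides $L$ then $E=dj+1$.

**Theorem 1.1.** *Let $d\ge1$, $L\ge2$ and $n\ge2$ be integers. There exist*

- *a function $f:\mathbb R^d\to[0,1]$, computed by a ReLU network of depth $L$ and width at most $2(d+1)n$, with at most $d$ distinct weight vectors in each layer, and*
- *a probability measure $\mu$, uniform on a finite union of boxes in $[0,1]^d$,*

*with the following property. Let $1\le k<L$ and $0<\epsilon<1/2$. Let $g$ be computed by a depth-$k$ network of $(t,\alpha,\beta)$-semi-algebraic gates with $T$ tests, where $D:=\alpha\beta^k\le\epsilon n$. If*

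$$
T\le\max\left\{\frac{\epsilon^2\,n^{E}}{k^2(6D)^{2d+2}},\ \ \frac{\epsilon\,n^{dj}}{(2D+1)^d}\right\},\tag{1.1}
$$

*then*

$$
\int|f-g|\,d\mu\ \ge\ \frac12-\epsilon .
$$

The constant function $1/2$ has error at most $1/2$, so the conclusion is essentially the strongest possible. The first term of (1.1) carries the sharp exponent, and the second has better constants. For $L=k+1$ they give the two parts of the next statement, the latter with $n=4D+2$ and $\epsilon=1/4$.

**Corollary 1.2.** *Let $d,k\ge1$ and $D=\alpha\beta^k$. There are ReLU networks of depth $k+1$ whose approximation at depth $k$ by $(t,\alpha,\beta)$-semi-algebraic gates has the following cost.*

1. *With $d,k,D,\epsilon$ fixed and target width $w\to\infty$, error below $1/2-\epsilon$ requires $\Omega\big(w^{\,d+1/(1+d+\dots+d^{k-1})}\big)$ tests.*
2. *With target width $(8D+4)(d+1)$, error below $1/4$ requires more than $2^{d-2}$ tests.*

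In the second part, width $12(d+1)$ suffices against ReLU, maximization, threshold and decision tree gates. Safran (2026) uses width $O(d^4)$ against ReLU networks with at most $2^d/(2d)$ nodes.

In the regime of Telgarsky's theorem, the construction gives the following.

**Corollary 1.3.** *For all $k,d\ge1$ there is a ReLU network $f$ of width at most $96d$, with at most $2k^3+8$ layers including the output, and an absolutely continuous probability measure $\mu$ on $[0,1]^d$, such that $\int|f-g|\,d\mu\ge1/4$ whenever $g$ is either*

- *a depth-$k$ network of $m$ gates, each $(t,\alpha,\beta)$-semi-algebraic, with $mt\le2^{dk^2}$ and $\alpha\beta\le2^k$, or*
- *a linear combination of decision trees with at most $2^{dk^3}$ nodes in total.*

Telgarsky's bounds are $mt\alpha\beta\le2^k$ and $2^{k^3}$, with error $1/64$. His theorem does have two features given up here: its target has constant width and few distinct parameters, and its measure is uniform. Proposition 1.6 below shows that the change of measure is unavoidable.

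Section 3 proves Theorem 1.1. Each layer of the target hides $n^d$ copies of the remaining problem in tiny cubes, placed so that any one test meets few of them. The proof then tracks how many cubes the shallow network still fails to tell apart after each of its layers.

### 1.2 Companion results

The first companion result is a converse. Put $d':=\lceil d/2\rceil$, $k':=\lfloor k/s\rfloor$, and

$$
F:=dj+\frac1{1+d'+\dots+(d')^{k'-1}} .
$$

**Theorem 1.4.** *Let $f$ be computed by any ReLU network of depth $L>k$ and width $w$ on $\mathbb R^d$. Below, $g$ is a depth-$k$ network of semi-algebraic gates with $\alpha=\beta=1$, and constants depend only on $d,L,\nu,\epsilon$.*

1. *Suppose that $k$ divides $L$, or $d=1$, or each layer has at most $\nu$ distinct weight vectors. Then some $g$ with $O(w^E)$ nodes and tests equals $f$ everywhere.*
2. *In all cases, for every probability measure $\mu$ and $\epsilon>0$, some $g$ with $O(w^F)$ nodes and tests equals $f$ outside a set of measure at most $\epsilon$, on which $g=0$. Moreover, $F<E+2/(d+2)$.*

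Thus the function in Theorem 1.1 needs exactly $\Theta(n^E)$ tests at depth $k$, for all $k<L$ simultaneously. As an example of the general case, take $d=k=3$ and $L=4$. The worst-case exponent lies between $3+1/13$ and $3+1/7$, while oscillation counting gives $4/3$.

The gates in Theorem 1.4 share their tests, so its sharpness refers to $T$ and not to the product $mt$. For adjacent depths, ordinary ReLU networks already come within a factor $w$ of the lower bound.

**Proposition 1.5.** *Let $k\ge2$ and let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. Every ReLU network of depth $k+1$ and width $w$ is a limit in $L^1(\mu)$ of ReLU networks of depth $k$ and width at most $w\big(2+\sum_{i\le d}\binom wi\big)$.*

Finally, under the uniform measure the exponent never exceeds $L/k$.

**Proposition 1.6.** *Let $f:[0,1]^d\to[0,1]$ be computed by a ReLU network of depth $L$ and width $w$, and let $\epsilon>0$. Some depth-$k$ network $g$ of semi-algebraic gates with $\alpha=\beta=1$ and at most $kd\big\lceil(d(w+1)^L/\epsilon)^{1/k}\big\rceil$ nodes and tests satisfies $\int_{[0,1]^d}|f-g|\,dx\le\epsilon$.*

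These results are proved in Section 4 and Appendix A.

## 2. Semi-algebraic gates and settled sets

The following is equivalent to the definition of Telgarsky (2016). Throughout, $\alpha,\beta\ge1$ are integers.

**Definition 2.1.** A function $\phi$ is *$(t,\alpha,\beta)$-semi-algebraic* if there are polynomials $q_1,\dots,q_t$ of degree at most $\alpha$, and polynomials $(p_\tau)_{\tau\in\{0,1\}^t}$ of degree at most $\beta$, such that $\phi(v)=p_\tau(v)$ for $\tau=(\mathbf 1[q_i(v)\ge0])_{i=1}^t$.

ReLU and threshold gates have parameters $(1,1,1)$, and a maximum of $r$ affine functions has parameters $(r(r-1),1,1)$. A linear combination of decision trees with affine splits and $t$ nodes in total is a single $(t,1,1)$ gate. Polynomial gates need no tests.

In a network of such gates, a node may read the input and all earlier layers. Each $q_i$ is then a polynomial in the input and the node values. It is called a *test*, and its *outcome* is $\mathbf 1[q_i\ge0]$. A test used by several gates is counted once. Write $T_i$ for the number of tests first used in layer $i$, so that $T=\sum_iT_i$. Every $k$-layer network in Telgarsky's sense has depth at most $k$ in this sense.

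Fix such a network $g$ of depth $k$, and let $D=\alpha\beta^k$. Call $X\subseteq\mathbb R^d$ *$i$-settled* if every test used in layers $1,\dots,i$ has constant outcome on $X$. Every set is $0$-settled.

**Lemma 2.2.** *If $X$ is $(i-1)$-settled, where $1\le i\le k$, then there is a family $\mathcal Q$ of at most $T_i$ nonzero polynomials on $\mathbb R^d$, of degree at most $D$, such that every subset of $X$ on which they all have constant sign is $i$-settled. On a $k$-settled set, $g$ agrees with a polynomial of degree at most $D$.*

*Proof.* On $X$, each gate below layer $i$ applies one fixed polynomial. By induction, a node in layer $h<i$ agrees on $X$ with a polynomial in $x$ of degree at most $\beta^h$. Substitute these into the $T_i$ new tests, and discard any result that is identically zero. The same induction proves the last statement. ∎

Two standard counts will be used.

- For real $r\ge1$, a family of at most $r$ polynomials of degree at most $D$ on $\mathbb R^d$ realizes at most
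$$(11Dr)^d\tag{2.1}$$
sign vectors without zero entries. Indeed, Warren (1968, Theorem 3) gives the bound $(4eDm/d)^d$ for $m\ge d$ polynomials, and a smaller family can be padded to size $d$.
- For affine $q_1,\dots,q_w$ on $\mathbb R^d$, the vector $(\mathbf 1[q_i(x)\ge0])_i$, called the *pattern* of $x$, takes at most $\sum_{i\le d}\binom wi=O(w^d)$ values.

## 3. Benefits of depth

The proof of Theorem 1.1 has three steps.

1. A polynomial vanishes at few points of a generic linear image of the Boolean cube.
2. A deep ReLU network can hide an oscillating function in nested cubes located at such points.
3. A shallow network with few tests runs out of layers before it resolves the oscillations.

### 3.1 Few zeros on generic images of the Boolean cube

One ReLU layer of width $O(dn)$ must position $n^d$ points, so the points cannot be chosen independently. The next lemma shows that subset sums of generic vectors serve almost as well. Its bound does not depend on the number $R$ of vectors.

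**Lemma 3.1.** *Let $V\in\mathbb R^{d\times R}$ have entries algebraically independent over $\mathbb Q$. A nonzero real polynomial of degree at most $D$ in each of its $d$ variables vanishes at $V\chi$ for fewer than $(2D+1)^d$ strings $\chi\in\{0,1\}^R$.*

*Proof.* Induct on $d$. The case $d=0$ says that a nonzero constant has no zeros.

For $d\ge1$, let $V'$ consist of the first $d-1$ rows of $V$, and put $G:=(2D+1)^{d-1}$. Let $\mathcal P$ be the space of polynomials in $d-1$ variables of degree at most $D$ in each. Given $A\subseteq\{0,1\}^R$ and an integer $e\ge0$, call $v\in\mathbb R^R$ *$(A,e)$-good* if the only polynomial

$$
P(y,z)=P_0(y)+zP_1(y)+\dots+z^eP_e(y),\qquad P_h\in\mathcal P,
$$

that vanishes at $(V'\chi,\langle v,\chi\rangle)$ for all $\chi\in A$ is zero. This is injectivity of a linear map depending continuously on $v$, so the good vectors form an open set. An *$r$-class* of $A$ is a maximal subset whose members share their first $r$ bits.

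*Claim. If $|A|\ge(2e+1)G$ and every $r$-class of $A$ has fewer than $2G$ members, then some $(A,e)$-good vector is supported on the first $r$ coordinates.*

The claim is proved by induction on $e$. For $e=0$, every vector is good, by the inductive hypothesis on $d$.

For $e\ge1$, take the largest $r'\le r$ for which some $r'$-class $B$ has at least $G$ members; it exists because $r'=0$ qualifies. Every $r'$-class has fewer than $2G$ members. This is the hypothesis if $r'=r$. Otherwise each $r'$-class is a union of at most two $(r'+1)$-classes, both smaller than $G$.

Hence $|A\setminus B|\ge(2e-1)G$, and there is an $(A\setminus B,e-1)$-good vector $v$ supported on the first $r'$ coordinates. Perturb those coordinates slightly, so that $v$ remains good and distinct prefixes of length $r'$ give distinct values of $\langle v,\chi\rangle$. Let $\gamma$ be the value on $B$.

Suppose $P$ vanishes at all points coming from $A$. Then $P(\cdot,\gamma)\in\mathcal P$ vanishes at $V'\chi$ for at least $G$ strings, so it is zero. Therefore $P=(z-\gamma)P'$, where $P'$ has coefficients in $\mathcal P$ and degree at most $e-1$ in $z$. Since $\langle v,\chi\rangle\ne\gamma$ on $A\setminus B$, the polynomial $P'$ vanishes at all points coming from $A\setminus B$. Thus $P'=0$, which proves the claim.

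Now take any $A$ of size $(2D+1)G$, and apply the claim with $r=R$ and $e=D$. For $W\in\mathbb R^{d\times R}$, consider the matrix that evaluates the monomials of individual degree at most $D$ at the points $W\chi$, $\chi\in A$. It has full column rank when $W$ is $V'$ with a good vector appended. One of its maximal minors is therefore a nonzero integer polynomial in the entries of $W$. This minor does not vanish at $W=V$, so no nonzero polynomial of the stated degree vanishes on all of $VA$. ∎

### 3.2 Many layers, many cubes

The construction uses axis-parallel cubes of *levels* $0,\dots,L-1$. Those of level $i$ have rational side length $\rho_i$. A point $x$ of the cube $p+\rho_i[0,1]^d$ has *local coordinates* $(x-p)/\rho_i$. The only cube of level $0$ is $[0,1]^d$.

To form level $i\ge1$, choose vectors $v_{i,c,e}\in\mathbb R^d$, for $1\le c\le d$ and $0\le e<n$, with

$$
\Big\|v_{i,c,e}-\frac{e+1/2}{n}\,\mathbf e_c\Big\|_\infty<\frac1{8dn},
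$$

where $\mathbf e_c$ is the $c$-th basis vector. Choose them so that the coordinates of all vectors selected so far are algebraically independent over $\mathbb Q$. Each cube $p+\rho_{i-1}[0,1]^d$ of level $i-1$ receives the $n^d$ *children*

$$
p+\rho_{i-1}\sum_{c=1}^d v_{i,c,a_c}+\rho_i[0,1]^d,\qquad a\in\{0,\dots,n-1\}^d,
$$

where $0<\rho_i\le\rho_{i-1}/(8n)$. In the local coordinates of its parent, child $a$ lies in the box

$$
\prod_{c=1}^d\Big[\frac{a_c+1/4}{n},\frac{a_c+3/4}{n}\Big].\tag{3.1}
$$

In particular, the children are disjoint subsets of the parent. Say that a polynomial *hits* a cube if it has a zero there. A polynomial has constant nonzero sign on any cube that it does not hit.

**Lemma 3.2.** *The side lengths can be chosen so that, for every $D\ge1$, each nonzero polynomial of degree at most $D$ hits fewer than $K:=(2D+1)^d$ cubes of each level.*

*Proof.* The lower corners of the level-$i$ cubes do not depend on $\rho_i$. They equal $V\chi$ for distinct Boolean strings $\chi$, where the columns of $V$ are the vectors $\rho_{h-1}v_{h,c,e}$ with $h\le i$. By Lemma 3.1, evaluation at any $K$ corners is injective on polynomials of degree at most $D$. It remains injective when the points move slightly.

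Only finitely many $D$ satisfy $K\le n^{di}$, and there are finitely many sets of corners. So one sufficiently small $\rho_i$ works for all of them. For the other values of $D$ there is nothing to prove. ∎

For an integer $N\ge n$, define the clipped triangle wave

$$
\psi_N(z):=\min\Big\{1,\ \sigma\big(4\operatorname{dist}(Nz,\mathbb Z)-\tfrac12\big)\Big\}\quad\text{for }z\in[0,1],
$$

extended by zero elsewhere. It equals $0$ on $Z_0:=\bigcup_{i=0}^{N-1}[i/N,(i+1/8)/N]$, and it equals $1$ on $Z_1:=Z_0+1/(2N)$.

Let $\mu$ be the law of the following point. Pick a cube of level $L-1$ uniformly, and then pick local coordinates uniformly in $(Z_0\cup Z_1)\times[0,1]^{d-1}$. All cubes of a given level have equal measure.

**Lemma 3.3.** *There is a map $\Phi:\mathbb R^d\to\mathbb R^d$ that returns the local coordinates on every cube of level $L-1$, and is computed by a ReLU network of depth $L-1$ and width $d(2n-1)$ with at most $d$ distinct weight vectors per layer.*

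*Proof.* Let $\phi_{i,c}:\mathbb R\to\mathbb R^d$ equal $v_{i,c,e}$ on $[(e+1/4)/n,(e+3/4)/n]$. Interpolate affinely between these intervals, and extend by constants beyond them. This function has $2(n-1)$ breakpoints, so it is a constant plus a combination of $2(n-1)$ functions $\sigma(z-b)$ with vector coefficients. By (3.1), the map

$$
\Phi_i(y):=\frac{\rho_{i-1}}{\rho_i}\sum_{c=1}^d\big(\sigma(y_c)\,\mathbf e_c-\phi_{i,c}(y_c)\big)
$$

converts the parent's local coordinates into the child's, on every cube of level $i$. It uses $d(2n-1)$ ReLUs, each applied to a shift of one of the $d$ values $y_c$. Set $\Phi:=\Phi_{L-1}\circ\dots\circ\Phi_1$, and absorb each affine output into the following layer. ∎

The target is $f(x):=\psi_N(\Phi(x)_1)$.

### 3.3 Few layers, unresolved cubes

Fix a network $g$ of depth $k<L$, and let $D=\alpha\beta^k$. Within a single cube of the last level, the argument is Telgarsky's oscillation count.

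**Lemma 3.4.** *Let $P$ be a cube of level $L-1$. Suppose there are $r\ge0$ polynomials of degree at most $D$ such that, on every subset of $P$ where they have constant signs, $g$ agrees with a polynomial of degree at most $D$. Then*

$$
\frac1{\mu(P)}\int_P|f-g|\,d\mu\ \ge\ \frac12-\frac{rD^2}{N}-\frac D{2N}.
$$

*Proof.* Work in local coordinates and fix all but the first. Each of the $r$ polynomials either vanishes identically on the resulting line or has at most $D$ zeros on it. After deleting $b\le rD$ points, $g$ is therefore a polynomial of degree at most $D$ on each of at most $b+1$ intervals. Let $\bar g$ be $g$ clipped to $[0,1]$. On each interval, $\bar g$ has at most $D$ monotone pieces, and hence total variation at most $D$.

Fix $z\in[0,1/(8N)]$, and consider the $N$ disjoint segments with endpoints $z_i:=z+i/N$ and $z_i':=z_i+1/(2N)$, for $0\le i<N$. The target is $0$ at $z_i$ and $1$ at $z_i'$. The errors at these two points thus sum to at least $1-(\bar g(z_i')-\bar g(z_i))$.

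At most $b$ segments contain a deleted point, and the increments of $\bar g$ over the others sum to at most $(b+1)D$. The total error at the $2N$ endpoints is therefore at least $N-b-(b+1)D\ge N-(2rD+1)D$. Divide by $2N$, and average over $z$ and the other coordinates. ∎

Layer $i$ of $g$ will be compared with the cubes of level

$$
\lambda_i:=\lceil iL/k\rceil,\qquad\text{with increments }\ \ell_i:=\lambda_i-\lambda_{i-1}\ge1 .
$$

The exponent $E$ enters only through the following identity, whose proof is in Appendix A.

**Lemma 3.5.** *There are $u_0,\dots,u_k\in[0,1]$ with $u_0=u_k=0$ such that*

$$
du_{i-1}+d(\ell_i-1)+(1-u_i)=E\qquad(1\le i\le k).\tag{3.2}
$$

*If $k$ divides $L$, then every $u_i$ is zero.*

Informally, about $n^{du_{i-1}}$ cubes are still indistinguishable before layer $i$. Descending $\ell_i-1$ levels multiplies their number by $n^{d(\ell_i-1)}$. A budget of $n^E$ tests then leaves $n^{1-u_i}$ tests per cube, and these split its children into groups of about $n^{du_i}$.

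To make this precise, let $0<\eta<1$, put $\kappa:=\eta/(11D)^d$, and assume

$$
TK\le\eta\kappa\,n^E/D^2.\tag{3.3}
$$

For $0\le i<k$, an *$i$-bundle* is a set of at least $\kappa n^{du_i}$ cubes of level $\lambda_i$ whose union is $i$-settled.

Consider an $(i-1)$-bundle, where $1\le i\le k$. Let $\mathcal Q$ be the family that Lemma 2.2 gives for its union. The *parents* of the bundle are the cubes of level $\lambda_i-1$ contained in this union. By (3.2), their number is at least

$$
\kappa n^{du_{i-1}+d(\ell_i-1)}=\kappa n^{E-1+u_i}.\tag{3.4}
$$

Let $r(P)$ count the members of $\mathcal Q$ that hit the parent $P$. Lemma 3.2 gives $\sum_Pr(P)\le TK$, so (3.3) and (3.4) yield

$$
\operatorname*{average}_P\ r(P)\le\eta\,n^{1-u_i}/D^2.\tag{3.5}
$$

**Lemma 3.6.** *Under (3.3), for every $0\le i<k$ there are disjoint $i$-bundles of total measure at least $1-3i\eta$.*

*Proof.* The unit cube alone is a $0$-bundle. For $1\le i<k$, it suffices to cover all but a fraction $3\eta$ of each $(i-1)$-bundle by disjoint $i$-bundles. Start from all children of its parents, and discard in three stages.

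First, discard the children of every parent with $r(P)>n^{1-u_i}$. By (3.5) and Markov's inequality, this removes a fraction at most $\eta$.

Second, discard every child hit by a member of $\mathcal Q$. There are at most $TK\le\eta\kappa n^E$ such children. By (3.4), there were at least $\kappa n^{E-1+u_i+d}\ge\kappa n^E$ children at the start. This again removes a fraction at most $\eta$.

Third, within each remaining parent $P$, sort the remaining children into classes by the signs of $\mathcal Q$. Only the polynomials that hit $P$ can distinguish them, so by (2.1) there are at most $(11Dn^{1-u_i})^d$ classes. Discard every class with fewer than $\kappa n^{du_i}$ members. This removes at most $\kappa(11D)^dn^d=\eta n^d$ children of $P$.

By Lemma 2.2, every surviving class is an $i$-bundle. ∎

### 3.4 Proof of Theorem 1.1

The argument gives slightly more, since the frequency $N$ may exceed $n$.

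**Theorem 3.7.** *For any $N\ge n$, the function $f$ and measure $\mu$ of Section 3.2 satisfy the lower bound of Theorem 1.1, with the hypothesis $D\le\epsilon n$ replaced by $D\le\epsilon N$.*

*Proof.* Suppose first that $T$ is at most the first term of (1.1). Set $\eta:=\epsilon/(3k)$. Since $K\le(3D)^d$,

$$
TK\le\frac{9\eta^2n^E(3D)^d}{(6D)^{2d+2}}=\frac{\eta^2n^E}{4D^2(12D)^d}\le\frac{\eta\kappa n^E}{D^2},
$$

so (3.3) holds. Lemma 3.6 supplies disjoint $(k-1)$-bundles of total measure at least $1-3(k-1)\eta$.

The parents of such a bundle have level $L-1$. By Lemma 2.2, each parent $P$ satisfies the hypothesis of Lemma 3.4 with the $r(P)$ members of $\mathcal Q$ that hit it. Since $u_k=0$, (3.5) bounds the average of $r(P)$ by $\eta N/D^2$. The mean error on the bundle is therefore at least $1/2-\eta-\epsilon/2$, which is positive. Hence

$$
\int|f-g|\,d\mu\ge\big(1-3(k-1)\eta\big)\Big(\frac12-\eta-\frac\epsilon2\Big)\ge\frac12-\frac{3k\eta}2-\frac\epsilon2=\frac12-\epsilon .
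$$

Now suppose that $T\le\epsilon n^{dj}/K$. An $(i-1)$-settled cube of level $(i-1)j$ contains $n^{dj}$ cubes of level $ij$. By Lemmas 2.2 and 3.2, all but at most $T_iK$ of them are $i$-settled. Summing over $i$, the $k$-settled cubes of level $kj\le L-1$ have measure at least $1-TK/n^{dj}\ge1-\epsilon$. Lemma 3.4 applies with $r=0$ to every last-level cube inside them. The error is therefore at least $(1-\epsilon)^2/2\ge1/2-\epsilon$. ∎

*Proof of Theorem 1.1.* Take $N=n$. The function $\psi_n$ has $4n$ breakpoints and vanishes outside $[0,1]$, so it is a linear combination of $4n$ functions $\sigma(z-b)$. Together with Lemma 3.3, this gives a network for $f$ of depth $L$ and width $\max\{d(2n-1),4n\}\le2(d+1)n$, with at most $d$ weight vectors per layer. The lower bound is Theorem 3.7. ∎

## 4. Limitations of depth

The upper bounds are easiest to describe as a game. A *strategy with $k$ rounds and $M$ questions per round* examines an unknown $x\in\mathbb R^d$. In each round it selects $M$ affine functions $q$, depending on earlier answers, and learns every $\mathbf 1[q(x)\ge0]$. At the end it outputs an affine function of $x$ selected by the answers.

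**Lemma 4.1.** *The output of such a strategy is computed by a depth-$k$ network of $(kM,1,1)$-semi-algebraic gates with at most $kM$ nodes and tests.*

*Proof.* For $i<k$, layer $i$ has $M$ nodes, which output the values at $x$ of the questions of round $i+1$. Layer $k$ has one node, which outputs the result. Each node of layer $i$ is an affine function of $x$ selected by the first $i$ rounds of answers. These answers come from testing the $M$ initial questions and the nodes of layers $1,\dots,i-1$. ∎

Now fix a ReLU network of depth $L$ and width $w$. The *pattern of a layer* records which of its pre-activations are nonnegative. Once patterns are specified for all earlier layers, the pre-activations of a layer become known affine functions of $x$. A strategy that learns all $L$ patterns can therefore output $f(x)$. Layer $0$ has the empty pattern.

**Lemma 4.2.** *Suppose the patterns below layer $\lambda$ are known, and that of layer $\lambda$ lies in a known list of length $\Lambda$. Let $\ell,r\ge1$. For each possible value of the patterns below layer $\lambda+\ell$, designate at most $r$ nodes of layer $\lambda+\ell$. Then one round of $O(w+\Lambda w^{d(\ell-1)}r)$ questions reveals the patterns below layer $\lambda+\ell$ and the outcomes of the corresponding designated nodes.*

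*Proof.* For $0\le h<\ell$, there are $O(\Lambda w^{dh})$ candidates for the patterns through layer $\lambda+h$. Ask all pre-activations of layer $\lambda$. For each $h\le\ell-2$ and each candidate, ask the $w$ pre-activations of layer $\lambda+h+1$ under that candidate. For $h=\ell-1$, ask only the designated ones. Reading the answers layer by layer identifies the true candidates, and the number of questions is as stated. ∎

For a general layer, a random choice of designated nodes shortens the next list. The proof, by the method of Clarkson and Shor (1989), is in Appendix A.

**Lemma 4.3.** *Fix $w$ affine functions on $\mathbb R^d$, a point $x$, and $1\le r\le w$. Sample each function independently with probability $r/w$. The expected number of patterns that agree with the pattern of $x$ on the sample is $O(w^d/r^{d'})$.*

*Proof of Theorem 1.4.* By Lemma 4.1, it suffices to give strategies.

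*Part 1.* After round $i$, the patterns below layer $\lambda_i$ will be known, and that of layer $\lambda_i$ will lie in a list of length $O(w^{du_i})$. When $u_i=0$, it will be known exactly. This holds for $i=0$.

In round $i$, apply Lemma 4.2 with $\lambda=\lambda_{i-1}$ and $\ell=\ell_i$. If $u_i=0$, designate all nodes. This covers every round when $k$ divides $L$.

Otherwise, under each candidate, split the nodes of layer $\lambda_i$ into boundedly many chains, along each of which the sets $\{x:\text{pre-activation}\ge0\}$ increase. Nodes with a common weight vector form such a chain. When $d=1$, two chains suffice, one for rays in each direction. Designate every $\lfloor w^{u_i}\rfloor$-th node of each chain, which is at most $2w^{1-u_i}$ nodes in all. Their outcomes leave fewer than $w^{u_i}$ nodes undetermined in each chain, so $O(w^{du_i})$ patterns remain possible.

By (3.2), every round has $O(w^E)$ questions. Since $\lambda_k=L$ and $u_k=0$, all patterns are known at the end.

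*Part 2.* Put $\delta:=F-dj$, $\theta_0:=0$ and $\theta_i:=\delta+d'\theta_{i-1}$, so that $\theta_{k'}=1$. A block of $k'$ randomized rounds learns $jk'+1$ consecutive patterns, as follows. Layers are numbered from the start of the block.

Before round $i$, the patterns through layer $(i-1)j$ are known, and the next one lies in a list of length $O(w^{d-d'\theta_{i-1}})$. This holds for $i=1$. Apply Lemma 4.2 with $\ell=j$, designating each node of layer $ij+1$ independently with probability $w^{\theta_i-1}$. The sample has expected size at most $w^{\theta_i}$. For each fixed $x$, Lemma 4.3 bounds the expected length of the new list by $O(w^{d-d'\theta_i})$. If either quantity exceeds its bound by a factor of more than $2k/\epsilon$, stop and output $0$.

Each round thus has $O(w^{dj-d'\theta_{i-1}+\theta_i})=O(w^F)$ questions. The last round of the block designates every node, so it learns the final pattern exactly.

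Run $s$ such blocks in succession. In each of the remaining $k-sk'$ rounds, learn $j$ further patterns by Lemma 4.2, using $O(w^{d(j-1)+1})$ questions. This accounts for $s(jk'+1)+(k-sk')j=L$ layers. For each $x$, Markov's inequality bounds the probability of stopping early by $\epsilon$. Some fixed choice of the samples therefore stops only on a set of measure at most $\epsilon$.

It remains to compare the exponents. If $s\le k/2$, then $k'\ge2$, and $F-E<F-dj\le1/(1+d')\le2/(d+2)$. If $s>k/2$, then $F=dj+1$, $b_1=1$, and $b_h+b_{h+1}\ge1$ for all $h$. So in the definition of $E$, each zero digit is preceded by a one of $d$ times its weight. Hence $F-E\le1/(d+1)<2/(d+2)$. ∎

## 5. Bibliographic notes and open problems

Semi-algebraic gates, the triangle wave and the oscillation count behind Lemma 3.4 come from Telgarsky (2016). Arora et al. (2018) sharpened his tradeoff for ReLU networks by using wider layers. Counts of linear regions (Montúfar et al., 2014) do grow with $d$, but they grow for the shallow network as well, and comparing them again yields the exponent $L/k$. Eldan and Shamir (2016) and Daniely (2017) obtained separations exponential in $d$ between one and two hidden layers.

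The closest work is that of Safran (2026), and the idea of nested copies used here is his. He spends one ReLU layer to create $2^d$ tiny copies of a hard function, with no hyperplane meeting more than $d$ of them. He then collapses the first layer of the approximator on most copies, following a principle he credits to Safran, Reichman and Valiant (2024). The present lower bound has two new ingredients. Lemma 3.1 lets a layer of width $O(dn)$ place $n^d$ copies that evade polynomials, across all levels at once. The bundles of Section 3.3 account for what a layer learns only in part, which produces the exact exponent.

Sets that meet every low-degree variety in few points were studied over finite fields by Dvir, Kollár and Lovett (2014). The specialize-and-divide step in Lemma 3.1 is in the spirit of the Horace method of Hirschowitz (1985). Section 3.3 resembles round elimination in communication complexity (Miltersen et al., 1998). Brânzei and Li (2022) show that local search on a $d$-dimensional grid in $k$ rounds has query exponent $(d^{k+1}-d^k)/(d^k-1)$, which equals $E-1$ for $L=k+1$, although their problem and model are different. Proposition 1.6 uses a discretization along coordinate lines similar to that of Vardi and Shamir (2020).

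Several questions remain.

- When $d\ge2$ and $k$ does not divide $L$, the worst-case exponent over all ReLU targets is located only within $[E,F]$.
- If the approximator must itself be a ReLU network, the exponent could exceed $E$. For adjacent depths with $k\ge2$, Proposition 1.5 bounds it by $d+1$.
- The adjacent-depth separation requires the width of the target to exceed the degree $D$. Larger degrees are not addressed.
- The weights of the target come from a genericity argument, and no bound on them is given here, whereas Safran (2026) has explicit scales. By the results of Vardi and Shamir (2020), superpolynomial separations at all constant depths under regular distributions would settle open problems about threshold circuits.

## Appendix A. Deferred proofs

### A.1 Deferred proofs from Section 1

*Proof of Corollary 1.3.* Use the construction of Section 3.2 with $L=k^3+1$, $n=48$ and $N=2^{k^2+5}$. The map $\Phi$ takes $k^3$ layers of width $95d$.

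On $[0,1]$, composing the tent map $2\sigma(z)-4\sigma(z-1/2)$ a total of $k^2+6$ times gives $y=2\operatorname{dist}(Nz,\mathbb Z)$, as in Telgarsky (2016). One more layer computes $\psi_N=\sigma(2y-1/2)-\sigma(2y-3/2)$. The resulting network agrees with $f$ on the support of $\mu$, and it has $k^3+k^2+8\le2k^3+8$ layers including the output.

Apply Theorem 3.7 with $\epsilon=1/4$ and the second term of (1.1). At depth $k$, one has $j=k^2$ and $D\le2^{k^2}\le N/4$, and that term is at least

$$
\frac14\Big(\frac{48^{k^2}}{3\cdot2^{k^2}}\Big)^d\ge\frac14\,8^{dk^2}\ge2^{dk^2}.
$$

A linear combination of trees has depth $1$ and $D=1$. In this case $j=k^3$, and the term equals $48^{dk^3}/(4\cdot3^d)\ge2^{dk^3}$. ∎

*Proof of Proposition 1.5.* It suffices to replace the first three hidden layers by two. Let $q_1,\dots,q_w$ be the first-layer pre-activations. For each of their patterns $\tau$, let $z^\tau(x)$ be the output of the second layer when the first is frozen to $\tau$. Each coordinate of $z^\tau$ is a ReLU of an affine function of $x$. For $\delta>0$, set

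$$
e_\tau(x):=\sum_{i:\tau_i=1}\sigma(-q_i(x))+\sum_{i:\tau_i=0}\sigma(q_i(x)+\delta).
$$

The new first layer computes every $z^\tau$, along with the $2w$ ReLUs in this display. Write the old third layer as $z\mapsto\sigma(Wz+b)$. For each $\tau$, the new second layer computes

$$
\sigma\big(Wz^\tau(x)+b-\delta^{-2}e_\tau(x)\mathbf 1\big),
$$

and the rest of the network reads the sum of these vectors. The width is as claimed.

Fix $x$. If $\tau$ is its pattern, then $e_\tau(x)=0$ for all small $\delta$. For any other $\tau$, either $e_\tau(x)\ge\delta$, or $e_\tau(x)$ is at least a positive number independent of $\delta$. The corresponding vector therefore vanishes for small $\delta$. So the new network agrees with the old one at $x$ once $\delta$ is small.

The new second-layer values lie between $0$ and $\sigma(Wz^\tau+b)$, so the outputs are bounded on compact sets uniformly in $\delta$. Dominated convergence completes the proof. ∎

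*Proof of Proposition 1.6.* Along a line, each layer splits each affine piece into at most $w+1$ pieces. So $f$ has at most $(w+1)^L$ pieces on each line. Since $f$ takes values in $[0,1]$, it follows that $\int_{[0,1]^d}|\partial_cf|\le(w+1)^L$ for every coordinate $c$.

Let $b:=\lceil(d(w+1)^L/\epsilon)^{1/k}\rceil$. Divide $[0,1]^d$ into cubes of side $b^{-k}$, and let $g$ equal the mean of $f$ on each. Comparing two independent uniform points of a small cube, one coordinate at a time, gives

$$
\int|f-g|\le b^{-k}\sum_{c=1}^d\int|\partial_cf|\le\epsilon .
$$

A strategy learns one base-$b$ digit of every coordinate per round, using at most $db$ questions. After $k$ rounds it knows the small cube containing $x$. Lemma 4.1 finishes the proof. ∎

### A.2 Deferred proofs from Section 3

*Proof of Lemma 3.5.* Use the formulas for $\lambda_i$ and $\ell_i$ also for $i>k$, so that $\lambda_{i+k}=\lambda_i+L$. Set

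$$
S:=\sum_{h=1}^kd^{k-h},\qquad\omega_h:=\frac{d^{k-h}}S,\qquad M_i:=\sum_{h=1}^k\omega_h\lambda_{i+h},\qquad u_i:=\lambda_i+M_0-M_i .
$$

Then $u_i$ is a weighted average of the numbers $\lambda_i+\lambda_h-\lambda_{i+h}\in\{0,1\}$. These all vanish when $iL/k$ is an integer, which gives every claim except (3.2).

Since $d\omega_{h+1}=\omega_h$ and $d^k-1=(d-1)S$, telescoping gives

$$
dM_{i-1}-M_i=\frac{d^k\lambda_i-\lambda_{i+k}}S=(d-1)\lambda_i-\frac LS .
$$

Hence $du_{i-1}-u_i+d\ell_i=(d-1)M_0+L/S$, so the left side of (3.2) does not depend on $i$.

Evaluate it at $i=1$. Here $\ell_1=j+1$ and $\ell_{h+1}=j+b_h$, so $u_1=\sum_h\omega_h(\ell_1-\ell_{h+1})=1-\sum_h\omega_hb_h$. The left side therefore equals $dj+\sum_h\omega_hb_h=E$. ∎

### A.3 Deferred proofs from Section 4

*Proof of Lemma 4.3.* Choose a representative point for each pattern, taking $x$ for its own. Add a small positive constant to every function. The patterns of the representatives are unchanged, and now no function vanishes at a representative. Enclose the representatives in the interior of a simplex $\Delta$. After a further small perturbation, the $w$ zero sets and the $d+1$ facet hyperplanes of $\Delta$ are hyperplanes in general position.

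Let $p:=r/w$, let $R$ be the sample, and let $C$ be the closed polytope of points of $\Delta$ on the same side as $x$ of every sampled hyperplane. Distinct patterns that agree with that of $x$ on $R$ give distinct cells of the full arrangement inside $C$. Each such cell has a vertex, and each vertex belongs to at most $2^d$ cells. It therefore suffices to count the vertices of the full arrangement that lie in $C$.

Suppose a vertex $v\in\Delta$ is strictly separated from $x$ by $c(v)$ hyperplanes. It lies in $C$ with probability $(1-p)^{c(v)}$. It is a vertex of $C$ itself with probability at least $p^d(1-p)^{c(v)}$. So the expected number of arrangement vertices in $C$ is at most $p^{-d}$ times the expected number of vertices of $C$.

By the upper bound theorem (McMullen, 1970), a $d$-polytope with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ vertices. Here $m\le|R|+d+1$, and $|R|$ is binomial with mean $r\ge1$. The expected count is thus $O(p^{-d}r^{\lfloor d/2\rfloor})=O(w^d/r^{d'})$. ∎
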